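# Minimax Domain-Adjusted Regression or: When No Predictor Beats a Linear One Under Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain-Adjusted Regression (DARE) was proposed with a guarantee of minimaxity among linear predictors, at one fixed level of error in the test-time adjustment. At that level, always predicting zero does at least as well, and it can do strictly better. We solve the underlying problem at every error level and over all measurable predictors. The minimax risk has a closed form with three regimes, in which the optimal predictor is DARE, an explicit shrinkage of DARE, or zero. More generally, we show that a linear predictor is exactly minimax whenever the adversary faces convex, monotone constraints on the Gram matrices of blocks of the error, provided each block has dimension at least two. Without that proviso, nonlinearity gains at most a factor of four, and this constant is sharp. Finally, when the uncertainty set is learned from $E$ random environments with effective dimension $k$, we prove that the optimal rate of convergence to the minimax risk is $k/E+1/\sqrt E$.

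## 1 Introduction

Rosenfeld, Ravikumar and Risteski (2022), henceforth RRR, argue that deep features are often adequate for out-of-distribution generalization and that the harder task is to fit a robust predictor on top of them. Their method, DARE, whitens each training domain and regresses in the common space. At test time the whitening must be guessed. Their main result (Theorem 5.6) lets an adversary choose the error in this guess and asserts that DARE is minimax among linear predictors.

This leaves three questions open. What is optimal at error levels other than the one they consider? Can a nonlinear predictor do better, for example by inferring the domain from its input? How many environments are needed to approach the optimum?

We begin with the observation that RRR's adversary is too strong for a useful guarantee: **the zero predictor matches or beats the worst-case risk they state for DARE.** We therefore make the error level a parameter and compute the minimax risk exactly (Theorem 4.3). The result includes a necessary and sufficient condition for DARE to be optimal. When this condition holds, **no measurable predictor improves on DARE, and DARE strictly improves on predicting zero.**

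The optimality of linear prediction extends well beyond this example. We prove it for a broad class of uncertainty sets (Theorem 4.2), even against predictors that see unlabeled test samples. To our knowledge, earlier work on an uncertain observation matrix optimizes within a prescribed family of estimators.

Finally, we give matching upper and lower bounds on the number of environments needed to learn a nearly minimax predictor (Theorem 4.6). They depend on neither eigengaps nor the ambient dimension.

## 2 The Model of Distribution Shift

We use the model of RRR. In domain $e$,
$$\epsilon=\epsilon_0+b_e,\qquad x=A_e\epsilon,\qquad y=\beta^{*T}\epsilon+\eta .$$
Here $\epsilon_0\in\mathbb R^d$ has mean zero, identity covariance and an otherwise arbitrary domain-specific law, and $\eta$ is independent centered noise. Under their identifiability assumption and with population access, the training domains reveal $\beta^*$ and $b_1,\dots,b_E$.

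Let $Q$ be the orthogonal projection onto the span of the training means, and let $P=I-Q$ (their $\hat\Pi$). Put
$$u=P\beta^*,\qquad w=Q\beta^*,\qquad a=\|u\|,\qquad c=\|w\|.$$
The DARE regression solution is $u$ (RRR, Theorem 5.2).

At test time we whiten with a guess $\bar\Sigma\succ0$. If the test domain has parameters $(A,b)$, the adjusted features are
$$z=\bar\Sigma^{-1/2}x=(I+\Delta)^T\epsilon,\qquad \Delta:=A^T\bar\Sigma^{-1/2}-I .$$
A *predictor* is any measurable $f:\mathbb R^d\to\mathbb R$, and its excess risk is $\mathcal R(f)=\mathbb E(f(z)-\beta^{*T}\epsilon)^2$. For classification this is the squared error in the log-odds, as in RRR.

The adversary chooses $\Delta$ from a set $\mathcal D$, a mean with $\|b\|\le\rho$, and the law of $\epsilon_0$. As in RRR's proof (their Lemma C.4), $\Delta$ is chosen directly, with no further normalization imposed on the test matrix $A$. Define
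$$W_{\mathcal D}(f)=\frac{\sup\mathcal R(f)}{1+\rho^2},\qquad V(\mathcal D)=\inf_fW_{\mathcal D}(f),\qquad V_{\rm lin}(\mathcal D)=\inf_{\theta\in\mathbb R^d}W_{\mathcal D}(\theta),$$
where $\theta$ stands for $z\mapsto\theta^Tz$. A linear predictor has risk $\|v\|^2+(v^Tb)^2$ with $v=(I+\Delta)\theta-\beta^*$. Hence
$$W_{\mathcal D}(\theta)=\sup_{\Delta\in\mathcal D}\|(I+\Delta)\theta-\beta^*\|^2. \tag{1}$$

## 3 Predicting Zero Can Beat DARE

RRR's Assumptions 5.3 and 5.5, the latter in the form given by their Lemma C.3, define the set
$$\mathcal D^\circ_B=\{\Delta:\ \|\Delta u\|<a,\ \|Q\Delta u\|\le Ba\}.$$
Their Theorem 5.6 states that $W_{\mathcal D_B^\circ}(u)=\|\beta^*\|^2+2Bac$ and that no linear predictor does better. But $W_{\mathcal D}(0)=\|\beta^*\|^2$ for every $\mathcal D$. The two claims are therefore incompatible when $Bac>0$, and otherwise they give a tie with zero. The gap in the proof is that the term $2Bac$ is treated as common to all competitors.

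**Example 3.1.** Take $\beta^*=(1,1)$, $P=\mathrm{diag}(1,0)$, $\bar\Sigma=I$, $\rho=0$ and $B=1/2$. The positive definite matrix $A$ with diagonal entries $1$ and off-diagonal entries $-1/2$ is allowed. In this domain DARE has risk $9/4$, while zero has risk $2$ in every allowed domain.

To find out when DARE helps, we introduce an error level $\gamma$:
$$\mathcal D_{\gamma,B}=\{\Delta:\|\Delta u\|\le\gamma a,\ \|Q\Delta u\|\le Ba\},\qquad 
\mathcal D^{\rm op}_{\gamma,B}=\{\Delta:\|\Delta P\|\le\gamma,\ \|Q\Delta P\|\le B\}.$$
The second set is smaller and does not depend on $\beta^*$. Both leave $\Delta Q$ unrestricted. We may assume $B\le\gamma$, since larger values of $B$ give the same sets.

## 4 Theoretical Analysis

### 4.1 The Adversarial Risk of Arbitrary Predictors

The sets above constrain the size of the error within certain subspaces, but not its direction within them. This is the only structure we need.

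**Definition 4.1.** Let $P_1,\dots,P_J$ be nonzero orthogonal projections summing to $I$, called *blocks*. Let $\mathcal G$ be a nonempty convex set of $J$-tuples of positive semidefinite matrices. Suppose that $(G_j)\in\mathcal G$ and $0\preceq G'_j\preceq G_j$ for all $j$ imply $(G_j')\in\mathcal G$. We then call
$$\mathcal D=\{\Delta:(\Delta^TP_1\Delta,\dots,\Delta^TP_J\Delta)\in\mathcal G\}$$
*Gram-convex*. It need not be closed or bounded.

All three sets in Section 3 are Gram-convex with blocks $P,Q$. With the single block $I$, the class includes any intersection of spectral, Frobenius and columnwise Euclidean bounds on $\Delta$.

**Theorem 4.2 (Linear predictors are minimax).** *Let $\mathcal D$ be Gram-convex and $\rho\ge0$. The infimum defining $V_{\rm lin}(\mathcal D)$ is attained, and:*

1. *If every block has rank at least two, then $V(\mathcal D)=V_{\rm lin}(\mathcal D)$.*
2. *For arbitrary ranks, $\frac14V_{\rm lin}(\mathcal D)\le V(\mathcal D)\le V_{\rm lin}(\mathcal D)$. The constant $\frac14$ cannot be increased.*

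*Both lower bounds on $V$ remain valid if the adversary must choose an invertible $A$.*

*Proof sketch.* Convex duality bounds the linear risk in terms of a mixture of latents whose adjusted features average to zero. A nonlinear predictor might tell the components of this mixture apart. We use a spare direction in each block to replace the mixture by two latents, in two allowed domains, with identical adjusted features. No predictor can distinguish these. ∎

### 4.2 The Exact Minimaxity of DARE

For the sets of Section 3 the problem can be solved in closed form.

**Theorem 4.3 (Minimax risk at every error level).** *Suppose $a>0$, $\operatorname{rank}P\ge2$, $Q\ne0$, $\rho\ge 0$ and $0\le B\le\gamma<1$. Put*
$$s=\min\{B,\gamma\sqrt{1-\gamma^2}\},\qquad p=\sqrt{\gamma^2-s^2},\qquad q=(1-p)^2+s^2,$$
*and let $\alpha$ be the point of $[0,1]$ nearest to $\frac{(1-p)a-sc}{qa}$. Then $\alpha u$ is minimax over $\mathcal D_{\gamma,B}$ among all measurable predictors, and*
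$$V(\mathcal D_{\gamma,B})=\begin{cases}
\gamma^2a^2+c^2+2Bac, & sc\le(p-\gamma^2)a\quad(\alpha=1),\\[2pt]
\|\beta^*\|^2-\big((1-p)a-sc\big)^2/q, & (p-\gamma^2)a<sc<(1-p)a,\\[2pt]
\|\beta^*\|^2,& sc\ge(1-p)a\quad(\alpha=0).
\end{cases}$$
*DARE always has $W_{\mathcal D_{\gamma,B}}(u)=\gamma^2a^2+c^2+2Bac$, and it is minimax if and only if the first case holds. These statements remain true if the latents must be Gaussian.*

*If $\operatorname{rank}Q\ge2$ and the latent law is unrestricted, then $\alpha u$ is also minimax, with the same value, over every $\mathcal D$ with $\mathcal D^{\rm op}_{\gamma,B}\subseteq\mathcal D\subseteq\mathcal D_{\gamma,B}$.*

*Proof sketch.* The upper bound reduces to a maximization in the plane. For the lower bound, the adversary reveals a single linear measurement of $\epsilon$, tilted as far from $\beta^*$ as the constraints allow. This is generally impossible within $\mathcal D^{\rm op}_{\gamma,B}$, where we use Theorem 4.2 instead. ∎

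**Remark 4.4.** Under these hypotheses we obtain the corrected form of RRR's theorem. Since $\mathcal D^\circ_B\supseteq\mathcal D_{\gamma,0}$ for all $\gamma<1$, and $V(\mathcal D_{\gamma,0})=\gamma^2a^2+c^2$, the minimax risk over their set is exactly $(1+\rho^2)\|\beta^*\|^2$.

Below that endpoint the guarantee is informative. Let $a=c=1$ and $\gamma=1/2$, so that zero has $W=2$. For $B=1/10$, DARE is minimax with $W=1.45$. For $B=1/2$ it has $W=2.25$, and multiplying it by $1-1/\sqrt3$ attains the minimax value $1+\sqrt3/2\approx1.87$.

### 4.3 The Environment Complexity of Minimax Prediction

Now let $b_1,\dots,b_E$ be i.i.d. $\mathcal N(0,\Sigma_b)$. For $r\le E<\operatorname{rank}\Sigma_b$, where $r\geq 1$ is the effective rank, RRR's Theorem 5.9 gives an error term of order $\sqrt{r/E}$ times the ratio of $\|\Sigma_b\|$ to its smallest eigengap. That ratio is at least $d-1$, and $E\le d-1$. The expression is therefore at least $\sqrt{d-1}$ wherever it applies.

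There is also an obstacle to any worst-case version. If the adversary is unrestricted on the range of $\Sigma_b$, a linear predictor with any component in that range has infinite worst-case risk. We therefore use a different uncertainty set, in which the permitted error grows with the variation across environments. For known $\gamma,L>0$, let
$$\Gamma=\gamma^2I+L^2\Sigma_b,\qquad \mathcal D_\Gamma=\{\Delta:\Delta^T\Delta\preceq\Gamma\}.$$
Define $\hat\Gamma$ in the same way from $\hat\Sigma_b=\frac1E\sum_eb_eb_e^T$, and let
$$\hat\theta\in\arg\min_\theta\ \|\theta-\beta^*\|+\|\hat\Gamma^{1/2}\theta\|. \tag{2}$$
Unless $\hat\theta\in\{0,\beta^*\}$, stationarity shows that $\hat\theta$ is a multiple of $(I+\lambda\hat\Sigma_b)^{-1}\beta^*$ for some $\lambda>0$. It is thus a shrunken solution of the Lagrangian form of DARE.

**Definition 4.5.** The *effective dimension* is $k(\Sigma_b)=\operatorname{Tr}(L^2\Sigma_b\Gamma^{-1})$. It is at most $\min\{\operatorname{rank}\Sigma_b,\ L^2\operatorname{Tr}(\Sigma_b)/\gamma^2\}$.

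**Theorem 4.6 (Optimal environment complexity).** *There are absolute constants $C_0,c_0>0$ such that the following hold for all $d\ge2$, $\beta^*\ne0$ and $\rho\ge0$.*

1. *Let $k(\Sigma_b)\le k$, $\delta\in(0,\frac12]$ and $E\ge C_0(k+\log(2/\delta))$. With probability at least $1-\delta$,*
$$W_{\mathcal D_\Gamma}(\hat\theta)\le\left[1+C_0\left(\frac kE+\sqrt{\frac{\log(2/\delta)}E}\right)\right]V(\mathcal D_\Gamma).$$
2. *Let $\gamma\le\frac12$, and let $k$ be an integer with $1\le k\le\min\{d,E\}$. For every rule mapping $(\beta^*,b_1,\dots,b_E)$ to a measurable predictor $\hat f$, there is a $\Sigma_b$ with $k(\Sigma_b)\le k$ such that, with probability at least $\frac14$,*
$$W_{\mathcal D_\Gamma}(\hat f)\ge\left[1+c_0\left(\frac kE+\frac1{\sqrt E}\right)\right]V(\mathcal D_\Gamma).$$

*Proof sketch.* A dual solution singles out one fixed direction. Covariance error in that direction affects the risk to first order, and all other error only to second order. For the lower bound, we construct priors that are hard to distinguish but share no nearly minimax predictor, linear or otherwise. ∎

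At constant confidence, reaching $(1+\varepsilon)$ times the minimax risk thus takes $\Theta(k/\varepsilon+1/\varepsilon^2)$ environments for small $\varepsilon$. A direct application of spectral concentration would give only $O(k/\varepsilon^2)$.

### 4.4 The Limits of Just-in-Time Adaptation

RRR also consider predictors that receive unlabeled samples at test time.

**Corollary 4.7.** *For any fixed $n$, Theorem 4.2 remains true if predictors may be randomized and may depend on $n$ independent unlabeled samples from the test domain.*

This is consistent with their Theorem 5.11, which assumes Gaussian latents and a test matrix determined by its covariance. The corollary shows that some assumption beyond those of Section 2 is needed for such a gain.

## 5 Related Work

The model, the DARE solution and the form of the constraints in Section 3 are due to RRR. Anchor regression (Rothenhäusler et al., 2021) protects linear predictors against additive shifts bounded by the second moment of the training shifts, and $\mathcal D_\Gamma$ borrows this idea. Kostin et al. (2024) derive minimax results for linear predictors under additive shifts in seen and unseen directions. Both works allow hidden confounding, which our model does not. Christiansen et al. (2022) study minimaxity of nonlinear causal predictors under interventions.

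The objective in (2) is classical in robust least squares (El Ghaoui and Lebret, 1997). Eldar et al. (2005) and Bekri et al. (2023) design linear estimators for an uncertain observation matrix, and the latter also treat polyhedral estimators. With a known observation matrix, Nguyen et al. (2023) show that affine estimators are minimax over Wasserstein balls around normal distributions. Juditsky and Nemirovski (2018) prove near-optimality of linear recovery for signal sets given by convex monotone constraints on quadratic forms. Definition 4.1 places constraints of a similar kind on the perturbation.

The supergradient step in the proof of Theorem 4.2 is Smolyak's argument from optimal recovery (see Foucart, 2022, Theorem 9.3). Lower bounds from a hardest one-dimensional subproblem are also standard (Donoho, 1994). Those results assume a known observation map. Here the observation is bilinear in the two unknowns $\Delta$ and $\epsilon$. The new step is to realize the relevant points of a convex relaxation by just two allowed domains with the prescribed moments.

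## References

- Y. Bekri, A. Juditsky and A. Nemirovski (2023). On robust recovery of signals from indirect observations. arXiv:2309.06563.
- R. Christiansen, N. Pfister, M. E. Jakobsen, N. Gnecco and J. Peters (2022). A causal framework for distribution generalization. *IEEE TPAMI*.
- D. Donoho (1994). Statistical estimation and optimal recovery. *Annals of Statistics*.
- L. El Ghaoui and H. Lebret (1997). Robust solutions to least-squares problems with uncertain data. *SIAM J. Matrix Anal. Appl.*
- Y. Eldar, A. Ben-Tal and A. Nemirovski (2005). Robust mean-squared error estimation in the presence of model uncertainties. *IEEE Trans. Signal Processing*.
- S. Foucart (2022). *Mathematical Pictures at a Data Science Exhibition*. Cambridge University Press.
- A. Juditsky and A. Nemirovski (2018). Near-optimality of linear recovery from indirect observations. arXiv:1704.00835.
- V. Koltchinskii and K. Lounici (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*.
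- J. Kostin, N. Gnecco and F. Yang (2024). Achievable distributional robustness when the robust risk is only partially identified. *NeurIPS*. arXiv:2502.02710.
- V. A. Nguyen, S. Shafieezadeh-Abadeh, D. Kuhn and P. Mohajerin Esfahani (2023). Bridging Bayesian and minimax mean square error estimation via Wasserstein distributionally robust optimization. *Math. Oper. Res.* arXiv:1911.03539.
- E. Rosenfeld, P. Ravikumar and A. Risteski (2022). Domain-adjusted regression or: ERM may already learn features sufficient for out-of-distribution generalization. arXiv:2202.06856.
- D. Rothenhäusler, N. Meinshausen, P. Bühlmann and J. Peters (2021). Anchor regression: heterogeneous data meet causality. *JRSS B*.
- A. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.

## A Proofs of Main Results

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

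### A.1 Proof of Theorem 4.2 and Corollary 4.7

The function (1) is lower semicontinuous and finite at $0$. Since $0\in\mathcal D$, it is at least $\|\theta-\beta^*\|^2$, so its infimum is attained. Clearly $V\le V_{\rm lin}$.

**A convex relaxation.** Let $\mathcal C$ be the set of pairs $(\xi,g)\in\mathbb R^d\times\mathbb R^d$ for which there exist a probability vector $(s_j)$, a tuple $(G_j)\in\mathcal G$ and vectors $g_j$ with
$$g=\sum_jg_j,\qquad\|P_j\xi\|^2\le s_j,\qquad\begin{pmatrix}s_j&g_j^T\\ g_j&G_j\end{pmatrix}\succeq0\quad\text{for all }j. \tag{3}$$
These conditions are jointly convex, so $\mathcal C$ is convex. It contains $(\xi,0)$ whenever $\|\xi\|\le1$. It also contains $(\xi,\Delta^T\xi)$ whenever $\|\xi\|=1$ and $\Delta\in\mathcal D$: take the matrix in (3) to be the Gram matrix of $[P_j\xi,\ P_j\Delta]$.

The function
$$\psi(z)=\sup\{\beta^{*T}\xi:(\xi,g)\in\mathcal C,\ \xi+g=z\}$$
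is concave, at most $\|\beta^*\|$, and finite on the unit ball. Hence it has a supergradient $\theta$ at $0$. Put $\omega=\psi(0)\ge0$. For all unit $\xi$ and all $\Delta\in\mathcal D$,
$$\beta^{*T}\xi\le\psi\big((I+\Delta)^T\xi\big)\le\omega+\theta^T(I+\Delta)^T\xi .$$
Maximizing over $\xi$ gives $\|\beta^*-(I+\Delta)\theta\|\le\omega$. Thus $V_{\rm lin}\le\omega^2$.

**Allowed domains.** Fix $(\xi,-\xi)\in\mathcal C$, with witnesses as in (3), and fix $t\in(0,1)$. If $s_j=0$ then $P_j\xi=g_j=0$, and we omit such indices from all sums. For any $\nu$ with $\|P_j\nu\|^2=s_j$ for all $j$, define
$$\Delta(\nu)=t\sum_j\frac{P_j\nu\,g_j^T}{s_j}.$$
By the Schur complement in (3), $\Delta(\nu)^TP_j\Delta(\nu)=t^2g_jg_j^T/s_j\preceq G_j$. So $\Delta(\nu)\in\mathcal D$. Moreover,
$$\Delta(\nu)^T\nu=t\sum_jg_j=-t\xi. \tag{4}$$

**Item 1.** Choose a unit vector $h_j$ in the range of $P_j$ that is orthogonal to $\xi$. Set
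$$\xi_\pm=t\xi\pm\sum_j\sqrt{s_j-t^2\|P_j\xi\|^2}\;h_j .$$
Then $\|P_j\xi_\pm\|^2=s_j$, so $\xi_\pm$ are unit vectors and we may take $\Delta_\pm=\Delta(\xi_\pm)$. By (4),
$$(I+\Delta_+)^T\xi_++(I+\Delta_-)^T\xi_-=2t\xi-2t\xi=0 .$$
Lemma B.1 gives $\sqrt{W_{\mathcal D}(f)}\ge t\beta^{*T}\xi$ for every $f$. Letting $t\to1$ and taking the supremum over $\xi$ yields $V\ge\omega^2\ge V_{\rm lin}$.

**Item 2.** Choose any $\nu$ as above. Set $\xi_\pm=(t\xi\pm\nu)/2$ and $\Delta_\pm=\Delta(\pm\nu)=\pm\Delta(\nu)$. Then $\|\xi_\pm\|\le1$, and
$$(I+\Delta_+)^T\xi_++(I+\Delta_-)^T\xi_-=t\xi+\Delta(\nu)^T\nu=0 .$$
Lemma B.1 gives $2\sqrt{W_{\mathcal D}(f)}\ge t\beta^{*T}\xi$. Hence $V\ge\omega^2/4\ge V_{\rm lin}/4$.

For sharpness, take $d=1$, $\beta^*=1$ and $\mathcal D=(-1,1)$. Letting $\Delta\to-1$ in (1) shows that $V_{\rm lin}=1$. The predictor $\frac\rho2\operatorname{sign}(z)$, with $\operatorname{sign}(0)=1$, has risk
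$$\mathbb E(\rho/2-|\epsilon|)^2\le\rho^2/4-\rho|b|+1+b^2\le1+\rho^2/4 .$$
So $V\le(1+\rho^2/4)/(1+\rho^2)$, which tends to $1/4$ as $\rho\to\infty$.

**Invertibility.** In both constructions, $\det(I+\Delta_+)\det(I+\Delta_-)$ is real-analytic in $t\in(-1,1)$ and equals $1$ at $t=0$. Its zeros are therefore isolated, and we can let $t\to1$ while avoiding them.

Lemma B.1 covers the predictors in Corollary 4.7, so the corollary follows as well. ∎

### A.2 Proof of Theorem 4.3

Choose a unit vector $\hat w$ in the range of $Q$ with $w=c\hat w$. We record three facts: $p\ge\gamma^2$; if $s<B$ then $p=\gamma^2$ and $s>0$; and $q=(1-p)-(p-\gamma^2)>0$. Define
$$H(t)=(1-t+tp)^2a^2+(c+tsa)^2=\|\beta^*\|^2-2ta\big((1-p)a-sc\big)+t^2a^2q .$$
Its unique minimizer on $[0,1]$ is $\alpha$. The three cases of the theorem are $\alpha=1$, $0<\alpha<1$ and $\alpha=0$.

In the first case, $s<B$ forces $c=0$, so $sc=Bc$ throughout that case. It follows that the claimed value is $H(\alpha)$ in all three cases.

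**Upper bound.** Given $\Delta\in\mathcal D_{\gamma,B}$, put $p'=\|P\Delta u\|/a$ and $s'=\|Q\Delta u\|/a$. Then $p'^2+s'^2\le\gamma^2$ and $s'\le B$. For $t\in[0,1]$, Cauchy–Schwarz gives
$$\|(I+\Delta)tu-\beta^*\|^2\le t^2\gamma^2a^2+(1-t)^2a^2+c^2+2ta\big[(1-t)ap'+cs'\big]. \tag{5}$$
At $(p',s')=(p,s)$ the right side equals $H(t)$. We claim that this pair maximizes it when $t=\alpha$. For $\alpha=0$ there is nothing to prove, and for $\alpha=1$ the claim follows from $sc=Bc$.

Suppose $0<\alpha<1$. Then $s>0$, so $p\ge\gamma^2>0$. Also $(1-\alpha)a=(sc-(p-\gamma^2)a)/q$. Put $\lambda=(1-\alpha)a/p>0$. The identity $pq-s^2=(1-p)(p-\gamma^2)$ gives
$$\mu:=c-\lambda s=\frac{(p-\gamma^2)\big((1-p)c+sa\big)}{pq}\ge0,$$
and $\mu=0$ unless $s=B$. The bracket in (5) is therefore
$$\lambda(pp'+ss')+\mu s'\le\lambda\gamma^2+\mu s,$$
with equality at $(p,s)$. This proves the claim, and so $W_{\mathcal D_{\gamma,B}}(\alpha u)\le H(\alpha)$.

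**Lower bound.** Call $m\in\mathbb R^d$ *admissible* if $\|m-u\|\le\gamma a$ and $\|Qm\|\le Ba$. The admissible set is convex. It contains $u$, and it contains
$$m_\nu=u+pa\,\nu-sa\,\hat w$$
for every unit $\nu$ in the range of $P$. Write $m_*=m_{-u/a}$, and note that $\|tm_*-\beta^*\|^2=H(t)$ for all real $t$. We find an admissible $m$ with $\operatorname{dist}(\beta^*,\mathbb Rm)^2=H(\alpha)$.

- If $0<\alpha<1$, take $m=m_*$.
- If $\alpha=0$, then $m_*^T\beta^*\le0<u^T\beta^*$. Take the point of the segment $[m_*,u]$ that is orthogonal to $\beta^*$.
- If $\alpha=1$, note that every $m_\nu$ satisfies $\|m_\nu-\beta^*\|^2=H(1)$ and
$$m_\nu^T(m_\nu-\beta^*)=pa\,u^T\nu+\gamma^2a^2+sac .$$
This is nonpositive at $\nu=-u/a$ and nonnegative at $\nu=u/a$. The unit sphere of the range of $P$ is connected, so the expression vanishes at some $\nu$. Take that $m_\nu$.

Since $m^Tu\ge(1-\gamma)a^2>0$, we may set $I+\Delta=mm^T/(m^Tu)$. Then $\Delta u=m-u$, so $\Delta\in\mathcal D_{\gamma,B}$, and $z$ is a function of $m^T\epsilon$.

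Let $v$ be the component of $\beta^*$ orthogonal to $m$, so that $\|v\|^2=H(\alpha)$. We may assume $v\ne0$. Draw a fair sign and then $\epsilon\sim\mathcal N(\pm\rho v/\|v\|,I)$. The variable $v^T\epsilon$ is independent of $m^T\epsilon$, has mean zero, and has second moment $(1+\rho^2)\|v\|^2$. The variable $f(z)-(\beta^*-v)^T\epsilon$ is a function of $m^T\epsilon$. So the average risk of any $f$ over these two Gaussian domains is at least $(1+\rho^2)H(\alpha)$.

**The risk of DARE.** At $t=1$, (5) is at most $\gamma^2a^2+c^2+2Bac$. Equality holds when $\Delta u=\sqrt{\gamma^2-B^2}\,u-Ba\hat w$. This value is at least $H(1)$, which exceeds $H(\alpha)$ unless $\alpha=1$.

**The operator-norm set.** By Theorem 4.2 and monotonicity in $\mathcal D$, it suffices to show that every linear $\theta$ has $W\ge H(\alpha)$ over $\mathcal D^{\rm op}_{\gamma,B}$. If $Q\theta\ne0$, large multiples of $\Delta=Q$ give unbounded risk. If $\theta=0$, then $W=H(0)$.

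Otherwise write $\theta-u=\|\theta-u\|\nu$, with $\nu$ a unit vector in the range of $P$. The matrix $\Delta=(p\nu-s\hat w)\theta^T/\|\theta\|$ lies in $\mathcal D^{\rm op}_{\gamma,B}$, and
$$\|(I+\Delta)\theta-\beta^*\|^2=(\|\theta-u\|+p\|\theta\|)^2+(c+s\|\theta\|)^2 .$$
For $t=\min\{1,\|\theta\|/a\}$ we have $\|\theta\|\ge ta$ and $\|\theta-u\|\ge(1-t)a$. The last display is thus at least $H(t)\ge H(\alpha)$. ∎

### A.3 Proof of Theorem 4.6

Write $W_\Gamma$ and $V_\Gamma$ for the quantities associated with $\mathcal D_\Gamma$. We have
$$\sqrt{W_\Gamma(\theta)}=F(\theta):=\|\theta-\beta^*\|+\|\Gamma^{1/2}\theta\| .$$
The triangle inequality gives one direction. For $\theta\neq0$, equality holds at $\Delta=\nu(\Gamma\theta)^T/\|\Gamma^{1/2}\theta\|$, where $\nu$ is a unit vector along $\theta-\beta^*$. By Theorem 4.2, $\sqrt{V_\Gamma}=F^*:=\min F>0$.

**Item 1.** Let $\theta^*$ minimize $F$. By optimality, $\|\Gamma^{1/2}\cdot\|$ has a subgradient $g$ at $\theta^*$ such that $-g$ is a subgradient of $\|\cdot-\beta^*\|$ there. Hence
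$$\|g\|\le1,\qquad\|\Gamma^{-1/2}g\|\le1,\qquad g^T\beta^*=F^* .$$
In particular $g\neq0$. Let $\nu$ be the unit vector along $\Gamma^{-1/2}g$, which is deterministic. Put
$$Z=\Gamma^{-1/2}(\hat\Gamma-\Gamma)\Gamma^{-1/2},\qquad\kappa=|\nu^TZ\nu|+4\|Z\|^2 .$$

Fix $\theta\ne0$. Let $\phi=\Gamma^{1/2}\theta$, and let $\sigma$ be the sine of the angle between $\phi$ and $\nu$. Since $\|\theta-\beta^*\|\ge g^T(\beta^*-\theta)$,
$$F(\theta)-F^*\ge\|\phi\|-g^T\theta\ge\|\phi\|\big(1-\sqrt{1-\sigma^2}\big)\ge\tfrac12\|\phi\|\sigma^2. \tag{6}$$
Let $\hat F$ be the objective in (2). The matrix $\phi\phi^T/\|\phi\|^2-\nu\nu^T$ has nuclear norm $2\sigma$, so
$$|\hat F(\theta)-F(\theta)|\le\frac{|\phi^TZ\phi|}{\|\phi\|}\le\|\phi\|\big(|\nu^TZ\nu|+2\sigma\|Z\|\big)\le\|\phi\|\big(\kappa+\sigma^2/4\big).$$
Combining this with (6) gives
$$|\hat F(\theta)-F(\theta)|\le\kappa F(\theta)+\tfrac12\big(F(\theta)-F^*\big),$$
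which also holds at $\theta=0$. Apply it at $\hat\theta$ and at $\theta^*$, and use $\hat F(\hat\theta)\le\hat F(\theta^*)$. Rearranging,
$$(1-2\kappa)F(\hat\theta)\le(1+2\kappa)F^*. \tag{7}$$

The matrix $Z$ is the sample covariance error of the Gaussian vectors $L\Gamma^{-1/2}b_e$. Their covariance has norm at most $1$ and trace at most $k$. Apply Lemma B.3 with $t=\log(2/\delta)$ to these vectors and to their projections on $\nu$. With probability at least $1-\delta$,
$$\|Z\|^2\lesssim(k+t)/E\qquad\text{and}\qquad|\nu^TZ\nu|\lesssim\sqrt{t/E}.$$
Thus $\kappa\lesssim k/E+\sqrt{t/E}$, and $\kappa\le1/4$ if $C_0$ is large enough. Squaring (7) proves the claim.

**Item 2.** After rotating and rescaling, assume $\beta^*=e_1$, the first basis vector. We use the standard reductions to testing (Tsybakov, 2009, Chapter 2). It suffices to obtain each of the two terms separately.

*The term $1/\sqrt E$.* Let $\tau=c_1/\sqrt E$ for a small constant $c_1\le1/4$, and let
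$$\Gamma_\pm=\mathrm{diag}\big((1\pm\tau)^2,\gamma^2,\dots,\gamma^2\big).$$
The corresponding priors have rank one. Since $\gamma\le1/2$, the ratio of their variances is $1+O(\tau)$. The KL divergence between the two samples is therefore $O(E\tau^2)$. By Pinsker's inequality, their total variation distance is at most $1/2$ when $c_1$ is small.

The choices $\theta=0$ and $\theta=e_1$ give $\sqrt{V_{\Gamma_+}}\le1$ and $\sqrt{V_{\Gamma_-}}\le1-\tau$. Lemma B.2 with $g_\pm=(1\pm\tau)e_1$ gives $\sqrt{W_{\Gamma_+}(f)}+\sqrt{W_{\Gamma_-}(f)}\ge2$ for every $f$. Since $(1+\tau/2)(2-\tau)\le2$, no $f$ satisfies $\sqrt{W}<(1+\tau/2)\sqrt V$ under both priors. Every rule therefore violates this inequality with probability at least $1/4$ under one of them.

*The term $k/E$.* We may assume that $k$ exceeds a large absolute constant, since otherwise $k/E\lesssim1/\sqrt E$. Let $T$ project onto $\operatorname{span}(e_2,\dots,e_k)$. By the Gilbert–Varshamov bound, its range contains at least $e^{(k-1)/8}$ unit vectors $\nu$ with pairwise inner products at most $1/2$. For a small constant $c_2$, set
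$$\tau^2=c_2k/E,\qquad\mu=\sqrt{1-3\tau^2/4},\qquad g_\nu=\mu e_1+\tau\nu,$$
$$\Gamma_\nu=g_\nu g_\nu^T+T+\gamma^2(I-T-e_1e_1^T).$$
The corresponding prior covariance $\Sigma_\nu$ satisfies
$$L^2\Sigma_\nu=(1-\gamma^2)(T+e_1e_1^T)+(g_\nu g_\nu^T-e_1e_1^T).$$
The last term has Frobenius norm $O(\tau)$. For small $c_2$, these priors are thus nondegenerate on a common $k$-dimensional space, and their pairwise KL divergences are $O(\tau^2)$.

For $\nu\ne\nu'$ we have $\|g_\nu+g_{\nu'}\|^2\le4\mu^2+3\tau^2=4$. By Lemma B.2, any given $f$ satisfies $\sqrt{W_{\Gamma_\nu}(f)}<\mu$ for at most one $\nu$. Fano's inequality then provides a $\nu$ under which $\sqrt{W_{\Gamma_\nu}(\hat f)}\ge\mu$ with probability at least
$$1-\frac{O(c_2k)+\log2}{(k-1)/8}\ge\frac12 .$$

On the other hand, evaluating $F$ at $\theta=\frac78(e_1-\frac\tau8\nu)$ gives
$$\sqrt{V_{\Gamma_\nu}}\le\frac18\sqrt{1+\frac{49\tau^2}{64}}+\frac78\sqrt{\Big(\mu-\frac{\tau^2}8\Big)^2+\frac{\tau^2}{64}}=1-\frac{49}{128}\tau^2+O(\tau^4).$$
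Since $\mu=1-\frac{48}{128}\tau^2+O(\tau^4)$, this is at most $\mu-\tau^2/256$ for small $c_2$. On the event above, $W_{\Gamma_\nu}(\hat f)\ge(1+\tau^2/256)V_{\Gamma_\nu}$. ∎

## B Technical Lemmas

**Lemma B.1.** *Suppose $\|\xi_\pm\|\le1$ and $(I+\Delta_+)^T\xi_++(I+\Delta_-)^T\xi_-=0$. Then every predictor $f$ satisfies*
$$\sqrt{W_{\{\Delta_+\}}(f)}+\sqrt{W_{\{\Delta_-\}}(f)}\ge|\beta^{*T}(\xi_++\xi_-)| .$$
*This also holds if $f$ is randomized and depends on $n$ independent unlabeled test samples.*

*Proof.* Fix $0<\pi<1/(1+\rho^2)$. Let $S$ be a real random variable with
$$\mathbb ES=\frac\rho{1-\pi},\qquad\mathbb ES^2=\frac{1+\rho^2}{1-\pi}.$$
It exists because $(1+\rho^2)(1-\pi)>\rho^2$. In domain $\pm$, let $\epsilon=\pm S\xi_\pm$ with probability $1-\pi$. Otherwise draw $\epsilon\sim\mathcal N\big(0,(I-\xi_\pm\xi_\pm^T)/\pi\big)$.

The mean of $\epsilon$ is $\pm\rho\xi_\pm$, and its second moment is $I+\rho^2\xi_\pm\xi_\pm^T$. Its covariance is therefore exactly $I$, and both domains are allowed.

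On the first branch, both domains produce $z=S(I+\Delta_+)^T\xi_+$. With probability $(1-\pi)^{n+1}$, the test point and all $n$ unlabeled points come from that branch. Conditionally on this event, the prediction $Y$ and the test point's $S$ have the same joint law in both domains. Hence
$$\sqrt{\mathcal R_\pm(f)}\ge(1-\pi)^{(n+1)/2}\,\big\|Y\mp S\beta^{*T}\xi_\pm\big\|_{L^2}.$$
By the triangle inequality, the two right sides sum to at least
$$(1-\pi)^{n/2}\sqrt{1+\rho^2}\;|\beta^{*T}(\xi_++\xi_-)| .$$
Divide by $\sqrt{1+\rho^2}$ and let $\pi\to0$. ∎

**Lemma B.2.** *Let $d\ge2$, $g_\pm g_\pm^T\preceq\Gamma_\pm$ and $\|g_++g_-\|\le2$. Then every predictor $f$ satisfies*
$$\sqrt{W_{\Gamma_+}(f)}+\sqrt{W_{\Gamma_-}(f)}\ge\beta^{*T}(g_++g_-).$$

*Proof.* Let $\bar g=(g_++g_-)/2$, and choose $h\perp\bar g$ with $\|h\|^2=1-\|\bar g\|^2$. Set $\xi_\pm=\bar g\pm h$ and $\Delta_\pm=-\xi_\pm g_\pm^T$. The $\xi_\pm$ are unit vectors, so $\Delta_\pm\in\mathcal D_{\Gamma_\pm}$ and $(I+\Delta_\pm)^T\xi_\pm=\xi_\pm-g_\pm$. These two vectors sum to zero, and Lemma B.1 applies. ∎

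**Lemma B.3** (Koltchinskii and Lounici, 2017). *Let $X_1,\dots,X_E$ be i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\neq0$, and let $r=\operatorname{Tr}(\Sigma)/\|\Sigma\|$. For every $t\ge1$, with probability at least $1-e^{-t}$,*
$$\Big\|\frac1E\sum_eX_eX_e^T-\Sigma\Big\|\lesssim\|\Sigma\|\max\left\{\sqrt{\frac rE},\ \frac rE,\ \sqrt{\frac tE},\ \frac tE\right\}.$$
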